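\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\wh}{\widehat}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\begin{document}

\title{The Dual Sequence of Linearized Bregman Iterations:\\ A Sharp Threshold between Convergence and Chaos}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linearized Bregman iterations produce a primal sequence and a dual sequence of subgradients. For semialgebraic data, the first is known to have finite length and the second to be bounded. We ask whether the second converges. Suppose that a convex loss lies between the powers $q_2$ and $q_1$ of the distance to its minimizer. For $\ell_1$, group, total variation and nuclear norm regularizers, we show that the dual sequence has finite length if $q_2<2q_1$. For the nuclear norm the constant $2$ is sharp. Given any bounded solution of any polynomial differential equation, we construct a convex polynomial loss with $q_2=2q_1$ such that singular value thresholding, started at zero, has convergent primal iterates while its dual iterates trace that solution with vanishing error. An explicit loss of degree eight on $3\times2$ matrices makes the dual iterates circle forever from an open set of initial points.
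\end{abstract}

\section{Introduction}
Suppose that a sparse vector or a low-rank matrix is to be recovered by decreasing a loss $E$, and that a real-valued convex regularizer $R$ describes its structure. Given a strongly convex kernel $h$ and parameters $\delta,\mu>0$, the linearized Bregman iterations (LBreI) \cite{YOGD,BBES,ZZY} are defined by
\begin{equation}\label{LB}
y^{k+1}=y^k-\delta\nabla E(x^k),\qquad y^k=\nabla h(x^k)+\delta\mu p^k,\qquad p^k\in\partial R(x^k).
\end{equation}
Each $y^k$ determines both $x^k$ and $p^k$. When $h=\frac12\|\cdot\|^2$ and $R$ is the nuclear norm, this is singular value thresholding (SVT) \cite{CCS}. The subgradient $p^k$ is the memory of the method. It decides when a new component enters $x^k$, and for least squares its limit certifies the optimality of the recovered signal. If $x^k$ converges, must $p^k$ converge too?

\subsection{The dual sequence of linearized Bregman iterations}
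For a least squares loss, LBreI is gradient descent on a dual problem. Zhang, Cheng and Yin \cite{ZCY} used this fact to prove convergence of both sequences for norm and gauge regularizers. General losses were studied by Benning, Betcke, Ehrhardt and Sch\"onlieb \cite{BBES}, and general kernels by Zhang, Zhang and Yang \cite{ZZY}. The following special case of their theory is all that we need.

\begin{theorem}[\cite{BBES}; {\cite[Theorem 4.2]{ZZY}}]\label{known}
Let $h=\frac12\|\cdot\|^2$, and let $R\ge0$ be real-valued, convex and semialgebraic. Let $E$ be semialgebraic and coercive with an $L$-Lipschitz gradient, and let $\delta L<2$. Then $\{p^k\}$ is bounded, $\sum_k\|x^{k+1}-x^k\|<\infty$, and the limit of $\{x^k\}$ is a critical point of $E$.
\end{theorem}

The proof in \cite{ZZY} is organized around the compact set $\Omega_0$ of cluster points of $(x^k,p^{k-1})$. This set is shown to be a single point when $R^*$ is locally strongly convex, a hypothesis that no norm satisfies. The framework of \cite{ZZY} also allows a penalty $\beta R$. For $\beta>0$ the hypothesis is unnecessary, since the dual update
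\[
(\mu+\beta)p^{k+1}=\mu p^k-\nabla E(x^k)-\delta^{-1}\big(\nabla h(x^{k+1})-\nabla h(x^k)\big)
\]
is a contraction with a convergent forcing term. The question therefore concerns \eqref{LB}, where $\beta=0$.

The closest counterexample is \cite[Remark 6]{BBES}, in which $R$ is an indicator function and $p^k$ is unbounded. For a different splitting method, Tao \cite{Tao} obtains a nonconvergent dual sequence from freedom in the choice of subgradients. Neither mechanism is available under Theorem \ref{known}. We know of no earlier example in that setting where $\Omega_0$ has two points.

\subsection{Beyond least squares}
We measure the departure from least squares by two exponents. Let $E(x)=E_0(Ax)$ be convex, with $A$ linear, and suppose that near a minimizer $x^*$,
\begin{equation}\label{growth}
c\|A(x-x^*)\|^{q_2}\le E(x)-E(x^*)\le C\|A(x-x^*)\|^{q_1},\qquad 2\le q_1\le q_2 .
\end{equation}
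One might expect these exponents to be irrelevant when $E$ is a polynomial. Convergent trajectories of analytic gradient flows have a limiting direction \cite{KMP}, and by a recent preprint of Ding \cite{Ding} they do not oscillate. The spirals of \cite{BP,DHL} and the nonconvergent trajectories of \cite{APPS} use functions that have oscillation built into them. Spirals are, however, known to occur for singular metrics \cite{Gr}.

Our examples rest on a feedback loop inside SVT. Near a rank-one minimizer, the primal iterates move along the curved manifold of rank-one matrices, in a metric that depends on the dual variable. The component of $\nabla E$ normal to the manifold changes the dual variable in turn. When $q_2=2q_1$, the dual variable and the direction of the primal error can move on the same time scale $\log k$, and the coupled system need not be a gradient system.

\subsection{Contribution and organization}
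The results are the following.
\begin{itemize}
\item If $A$ is injective and $q_2<2q_1$, then $\{p^k\}$ has finite length for the usual regularizers. If $q_1=q_2$, this holds for every $A$ and all semialgebraic $h$ and $R$ (Theorem \ref{main1}).
\item At $q_2=2q_1$, the dual sequence of SVT can follow any bounded solution of any polynomial differential equation, up to a change of time. The loss is a convex polynomial, the start is $x^0=p^0=0$, and $\delta L$ may be arbitrarily small (Theorem \ref{main2}).
\item Dual divergence can occur on an open set of initial points. The primal iterates then have no limiting direction, so the analogue of Thom's gradient conjecture fails for SVT with a convex polynomial loss (Theorem \ref{main3}).
\end{itemize}
General dynamics have been realized before in learning algorithms for games \cite{AFP}. Here they arise in a descent method for one convex function with a unique minimizer.

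Section \ref{s2} fixes notation, and Section \ref{s3} constructs the losses. The two main theorems are proved in Section \ref{s4}. Section \ref{s5} treats two examples, and Section \ref{s6} lists what remains open.

\section{Preliminaries}\label{s2}
The space $\EE$ is Euclidean. For matrices, $\|\cdot\|$ is the Frobenius norm and $\|\cdot\|_*$ is the nuclear norm. The letters $c,C$ denote positive constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

\subsection{Bregman distances}
For a convex function $g$ and $y\in\partial g(x)$, put $D_g^y(x',x)=g(x')-g(x)-\langle y,x'-x\rangle$. The superscript is omitted when $g$ is differentiable. The symmetry coefficient $\alpha(h)\in[0,1]$ of \cite{BBT} is the largest number such that $D_h(x,x')\ge\alpha(h)D_h(x',x)$ for all $x,x'$.

We call $R$ \emph{standard} if $R(x)=\sum_i\|\mathcal A_ix\|_*$ for finitely many linear maps $\mathcal A_i$ into spaces of matrices. Scalars and columns are allowed, so this class contains the $\ell_1$ norm, group norms and discrete total variations. We need the following consequence of classical perturbation theory.

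\begin{lemma}\label{quad}
Let $R$ be standard and $x^*\in\EE$. Then $D_R^p(x^*,x)\le C\|x-x^*\|^2$ for all $x$ near $x^*$ and all $p\in\partial R(x)$.
\end{lemma}
\begin{proof}
By the sum and chain rules it suffices to treat the nuclear norm. Then $D_R^P(X^*,X)=\|X^*\|_*-\langle P,X^*\rangle$, and we may assume that $X^*$ has rank $j\ge1$. Let $\Pi=\Pi(X)$ be obtained from $X$ by replacing its $j$ largest singular values by $1$ and the others by $0$. Because of the gap after the $j$th singular value, $\Pi$ is smooth near $X^*$. By \cite{Wat}, each $P\in\partial\|X\|_*$ has the form
\[
P=\Pi+(I-\Pi\Pi^T)P'(I-\Pi^T\Pi),\qquad \|P'\|_{\rm op}\le1 .
\]
The smooth function $\langle\Pi(X),X^*\rangle$ attains its maximum $\|X^*\|_*$ at $X^*$, so it differs from this value by $O(\|X-X^*\|^2)$. Moreover, $X^*=\Pi_0\Pi_0^TX^*\Pi_0^T\Pi_0$ with $\Pi_0=\Pi(X^*)$. Both $(I-\Pi\Pi^T)\Pi_0$ and $\Pi_0(I-\Pi^T\Pi)$ are $O(\|X-X^*\|)$. Hence the second part of $P$ also contributes $O(\|X-X^*\|^2)$.
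\end{proof}

\subsection{Singular value thresholding in block form}
We split off the first row and column of a matrix and write
\[
[\sigma,u,V]:=\begin{pmatrix}\sigma&a^T\\ b&V\end{pmatrix},\qquad u=(a,b),\qquad Q(u):=ba^T .
\]
For a matrix $W$ of the size of $V$, define $\wh W(a,b):=(W^Tb,Wa)$. Then $\wh Wu$ is the gradient of $u\mapsto\langle W,Q(u)\rangle$, and $\|\wh W\|_{\rm op}\le\|W\|$.

Let $\cS$ be the nonexpansive map that replaces each singular value $\lambda$ by $(\lambda-1)_+$. We study the normalized iteration
\begin{equation}\label{SVT}
Z^{k+1}=Z^k-\eta\nabla H(X^k),\qquad X^k=\cS(2Z^k),\qquad P^k=2Z^k-X^k .
\end{equation}
For any $\delta,\mu>0$, the pairs $(x^k,p^k)=(\delta\mu X^k,P^k)$ are the iterates \eqref{LB} for
\begin{equation}\label{scale}
h=\tfrac12\|\cdot\|^2,\qquad R=\|\cdot\|_*,\qquad E(x)=2\eta\delta\mu^2\,H\big(x/(\delta\mu)\big).
\end{equation}

\section{The proposed family of losses}\label{s3}
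Let $N\ge8$ be a multiple of $4$, and let $M=N/2$. A \emph{weighted form} is a polynomial $G$ with $G(tu,t^2V)=t^NG(u,V)$. To it we attach
\begin{equation}\label{jet}
f(u):=G(u,Q(u)),\qquad \Phi(u):=-\nabla_VG(u,Q(u)),
\end{equation}
which are homogeneous of degrees $N$ and $N-2$. The function $f$ will drive the primal iterates, and $\Phi$ the dual ones. The next lemma shows that convexity allows every small $\Phi$.

\begin{lemma}\label{convex}
\begin{itemize}
\item[(i)] Let $G_0=\frac1N(\|u\|^4+\|V\|^2)^{N/4}$, and let $\Psi=\Psi_0(u)+\langle\Psi_1(u),V\rangle$ be a weighted form with sufficiently small coefficients. Then $G_0+\Psi$ is convex and $G_0+\Psi\asymp\|u\|^N+\|V\|^M$.
\item[(ii)] Let $\Phi$ be a homogeneous polynomial map of degree $N-2$ with sufficiently small coefficients. Then some convex weighted form $G\asymp\|u\|^N+\|V\|^M$ satisfies \eqref{jet} with this $\Phi$ and with $f(u)=\|u\|^N/N$.
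\end{itemize}
\end{lemma}
\begin{proof}
(i) Put $\varrho^4=\|u\|^4+\|V\|^2$. The second derivative of $G_0$ in a direction $(\dot u,\dot V)$ is at least
\begin{equation}\label{hess}
\tfrac12\varrho^{N-4}\big(\|u\|^2\|\dot u\|^2+\|\dot V\|^2\big).
\end{equation}
If the coefficients of $\Psi$ are bounded by $c_0$, its second derivative is at most
\[
Cc_0\big[(\|u\|^{N-2}+\|u\|^{N-4}\|V\|)\|\dot u\|^2+\|u\|^{N-3}\|\dot u\|\|\dot V\|\big]
\]
in absolute value. Since $\|u\|\le\varrho$, $\|V\|\le\varrho^2$ and $N\ge6$, this is at most \eqref{hess} for small $c_0$. The two-sided bound follows from $|\Psi|\le Cc_0\varrho^N$.

(ii) Let the coefficients of $\Phi$ be at most $\nu^2$, and put $G_\nu(u,V)=G_0(u,\nu V)$. Define
\[
\Xi(u)=-\Phi(u)-\nabla_VG_\nu(u,Q(u)),\qquad
\Psi_0(u)=\tfrac1N\|u\|^N-G_\nu(u,Q(u))-\langle\Xi(u),Q(u)\rangle .
\]
Both have coefficients $O(\nu^2)$, and $G=G_\nu+\Psi_0+\langle\Xi,V\rangle$ has the required $f$ and $\Phi$. In the variables $(u,\nu V)$ it is a perturbation of $G_0$ with coefficients $O(\nu)$. Thus (i) applies for small $\nu$.
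\end{proof}

Given a convex weighted form $G\asymp\|u\|^N+\|V\|^M$ and a matrix $B=[0,B_u,B_V]$ with $\|B\|\le1$, we define, for $X=[\sigma,u,V]$,
\begin{equation}\label{loss}
H(X):=\frac1M(1-\sigma)^M+G(u,V)+\frac1{N+2}\big(1-\sigma-\langle B,X\rangle\big)^{N+2}.
\end{equation}
The last term serves only to steer the iterates from the zero start. Two properties of $H$ will be used.
\begin{itemize}
\item It is a convex polynomial with the unique minimizer $X^*=[1,0,0]$. It satisfies \eqref{growth} with $A=I$, $q_1=M$ and $q_2=2M$.
\item On the ball $\|X\|\le2$ it agrees with a coercive convex semialgebraic function whose gradient is globally Lipschitz, with a constant $L_H$ independent of $B$. One such function is $\chi H+C_1(\|X\|-2)_+^2$, where $\chi$ is semialgebraic and $C^2$, equals $1$ for $\|X\|\le3$, and vanishes for $\|X\|\ge4$. It is convex for large $C_1$, because the second summand is convex and has Hessian at least $\frac23C_1I$ for $\|X\|\ge3$. After the scaling \eqref{scale}, the Lipschitz constant is $2\eta L_H/\delta$.
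\end{itemize}

\section{Convergence analysis}\label{s4}

\subsection{Assumptions and the key lemmas}
The positive result is proved under the Lipschitz-like convexity condition, with the step sizes of \cite{ZZY}.

\begin{assumption}\label{ass}
The kernel $h:\EE\to\RR$ is strongly convex with a locally Lipschitz gradient, and $R:\EE\to\RR$ is convex. The loss $E$ is convex and differentiable, $Lh-E$ is convex, and $\omega:=1+\alpha(h)-\delta L>0$. The sequence $\{x^k\}$ converges to a minimizer $x^*$ of $E$.
\end{assumption}

The last condition is the conclusion of the convex theory in \cite{ZZY}. It implies that $\{p^k\}$ and $\{y^k\}$ are bounded. Put $g=h+\delta\mu R$, so that $x^k=\nabla g^*(y^k)$, and define
\[
m_k:=\langle\nabla E(x^k),x^k-x^*\rangle,\qquad
U_k:=D_g^{y^k}(x^*,x^k)+\delta(1+\omega^{-1})\big(E(x^k)-E(x^*)\big).
\]

\begin{lemma}[Descent]\label{descent}
Under Assumption \ref{ass}, $U_k-U_{k+1}\ge\delta m_k$.
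\end{lemma}
\begin{proof}
Write $D^+=D_g^{y^{k+1}}(x^k,x^{k+1})$ and $D^-=D_h(x^{k+1},x^k)$. Convexity of $Lh-E$ gives
\[
\delta\big(E(x^k)-E(x^{k+1})\big)\ge\langle y^{k+1}-y^k,x^{k+1}-x^k\rangle-\delta LD^-\ge D^++(1-\delta L)D^- .
\]
The right side is at least $\omega D^-$, since $D^+\ge\alpha(h)D^-$. It is also at least $D^+-D^-$, since $\delta L\le2$. Hence $D^+\le\delta(1+\omega^{-1})(E(x^k)-E(x^{k+1}))$. Now use the three points identity
\[
D_g^{y^{k+1}}(x^*,x^{k+1})-D_g^{y^k}(x^*,x^k)=D^+-\delta m_k.\qedhere
\]
\end{proof}

The second lemma describes one step of \eqref{SVT} near $X^*$. For $Z=[s,z,W]$ with $\|W\|<1$ we use the coordinates
\begin{equation}\label{coord}
w:=(I-\wh W)^{-1}z,\qquad r:=\|w\|,\qquad \phi:=w/r,\qquad \Delta:=\eta r^{N-2}.
\end{equation}
A superscript $+$ denotes the value at the next iterate.

\begin{lemma}[Local dynamics]\label{local}
Fix $G$, $\eta>0$ and $K\ge1$, and let $H$ be given by \eqref{loss}, with or without its last term. If $\|W\|\le\frac14$, $|s-1|\le Kr$ and $r>0$ is small enough, then
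\begin{align}
\cS(2Z)&=X^*+[O(r),\,w+O(r^2),\,O(r^2)],\label{loc0}\\
w^+&=w-\Delta\,r\big((I-\wh W)^{-1}\nabla f(\phi)+O(r)\big),\label{loc1}\\
W^+&=W+\Delta\big(\Phi(\phi)+O(r)\big),\label{loc2}
\end{align}
and $|s^+-1|\le Kr^+$. All constants are uniform in $B$.
\end{lemma}
\begin{proof}
We have $\|z\|\asymp r$, so $Z$ is an $O(r)$ perturbation of $[s,0,W]$. Its largest singular value $\lambda$ is therefore simple and near $1$, and the others are below $\frac12$. The corresponding right and left unit singular vectors can be written as $(1+O(r^2),\tilde a)$ and $(1+O(r^2),\tilde b)$, with $\tilde u=(\tilde a,\tilde b)=O(r)$. The singular vector equations give
\[
\lambda=s+O(r^2),\qquad (\lambda I-\wh W)\tilde u=z+O(r^3).
\]
Thus $\tilde u=w+O(r^2)$. The matrix $X=\cS(2Z)=[\sigma,u,V]$ is $2\lambda-1$ times the outer product of these singular vectors, so
\[
\sigma-1=2(s-1)+O(r^2),\qquad u=w+O(r^2),\qquad V=Q(w)+O(r^3).
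\]
This proves \eqref{loc0}, and shows that the last term of \eqref{loss} has gradient $O(r^{N+1})$.

Differentiating $f$ in \eqref{jet} gives $\nabla_uG(w,Q(w))=\nabla f(w)+\wh{\Phi(w)}w$. By weighted homogeneity,
\[
z^+-z=-\eta\big(\nabla f(w)+\wh{\Phi(w)}w\big)+O(r^N),\qquad W^+-W=\eta\Phi(w)+O(r^{N-1}).
\]
The second relation is \eqref{loc2}. The terms containing $\Phi$ cancel in
\[
(I-\wh{W^+})(w^+-w)=z^+-z+(\wh{W^+}-\wh W)w=-\eta\nabla f(w)+O(r^N),
\]
which gives \eqref{loc1}. In particular $r^+=r+O(r^{N-1})$.

Finally, $s^+=s-\eta(\sigma-1)^{M-1}+O(r^{N+1})$, where $M-1\ge3$ is odd. If $|s-1|\le r/2$, then $|s^+-1|\le r/2+O(r^3)\le Kr^+$. Otherwise $\sigma-1$ has the sign of $s-1$ and $r/2\le|\sigma-1|\le3Kr$. In that case
\[
|s^+-1|\le Kr-\eta(r/2)^{M-1}+O(r^{N+1})\le Kr^+ .\qedhere
\]
\end{proof}

\subsection{Convergence below the critical ratio}
The first main theorem applies \L ojasiewicz's telescoping argument to $U_k$.

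\begin{theorem}\label{main1}
Let Assumption \ref{ass} hold, and let $E(x)=E_0(Ax)$ satisfy \eqref{growth}. Suppose that either
\begin{itemize}
\item[(a)] $R$ is standard, $A$ is injective and $q_2<2q_1$; or
\item[(b)] $h$ and $R$ are semialgebraic and $q_2=q_1$.
\end{itemize}
Then $\sum_k\|\nabla E(x^k)\|<\infty$ and $\sum_k\|p^{k+1}-p^k\|<\infty$. In particular, $\Omega_0$ is a single point.
\end{theorem}
\begin{proof}
Let $k$ be large, and put $\varrho_k=\|A(x^k-x^*)\|$. By convexity, $m_k\ge E(x^k)-E(x^*)\ge c\varrho_k^{q_2}$. For a unit vector $v$ and small $t>0$, convexity also gives
\[
t\langle\nabla E(x^k),v\rangle\le m_k+E(x^*+tv)-E(x^k)\le m_k+Ct^{q_1}.
\]
We may assume that $\nabla E(x^k)$ never vanishes, since otherwise the iteration becomes stationary. Then $m_k$ and $U_k$ are positive. As $m_k\to0$, we may take $t=m_k^{1/q_1}$ and obtain
\begin{equation}\label{gradbd}
\|\nabla E(x^k)\|\le Cm_k^{1-1/q_1}.
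\end{equation}

We claim that $U_k\le C\varrho_k^\kappa$ for some $\kappa>q_2/q_1$. In case (a), this holds with $\kappa=2$, by Lemma \ref{quad}, \eqref{growth} and the local Lipschitz continuity of $\nabla h$. In case (b), consider
\[
\mathcal D(y)=g^*(y)+g(x^*)-\langle y,x^*\rangle
\]
on the affine space $y^0+\operatorname{range}A^T$, which contains every $y^k$. This function is semialgebraic and $C^1$, and $\mathcal D(y^k)=D_g^{y^k}(x^*,x^k)\to0$. Its gradient at $y^k$ is the projection of $x^k-x^*$ onto $\operatorname{range}A^T$, so it has norm at most $C\varrho_k$. Apply Lemma \ref{loj} to the cluster set of $\{y^k\}$. It gives $\mathcal D(y^k)\le C\varrho_k^\kappa$ with $1<\kappa\le2$, and the claim follows.

Thus $m_k\ge cU_k^{q_2/\kappa}$. With $\theta=q_2/(\kappa q_1)<1$, Lemma \ref{descent} and \eqref{gradbd} yield
\[
\|\nabla E(x^k)\|\le C(U_k-U_{k+1})U_k^{-\theta}\le C\big(U_k^{1-\theta}-U_{k+1}^{1-\theta}\big).
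\]
So $\{y^k\}$ has finite length. The same holds for $p^k=(y^k-\nabla h(\nabla g^*(y^k)))/(\delta\mu)$, which is a locally Lipschitz function of $y^k$.
\end{proof}

\subsection{Divergence at the critical ratio}
We first show that $B$ can steer the iterates from zero to a prescribed state near $X^*$.

\begin{lemma}[Steering]\label{steer}
Fix $G$ and a sufficiently small $\eta>0$. There is $\gamma>\frac14$ with the following property. Let $\rho>0$ be small, $\|\bar z\|\le2\rho$ and $\|\bar W\|\le\frac18$. Run \eqref{SVT} from $Z^0=0$ with $B=[0,\bar z,\bar W]/\gamma$, and put $k_0=\lceil\rho^{2-M}\rceil$. Then $\|X^k\|\le2$ for $k\le k_0$, and, uniformly in $(\bar z,\bar W)$,
\[
Z^{k_0}=[1+O(\rho),\ \bar z+O(\rho^2),\ \bar W+O(\rho)].
\]
\end{lemma}
\begin{proof}
Put $l(s)=1-(2s-1)_+$ and
\[
\Gamma_t(s)=s+\eta\big[(l(s)+t)^{M-1}+(l(s)+t)^{N+1}\big].
\]
For small $\eta$ this is increasing in $s\in[-\frac12,\frac32]$ and in $t\in[-1,1]$. The sequence $\bar s_0=0$, $\bar s_{j+1}=\Gamma_0(\bar s_j)$ increases to $1$. Let $l_j=l(\bar s_j)$, and let $j_1$ be the first index with $\bar s_{j_1}>\frac12$. For $j\ge j_1$ we have $l_{j+1}\le l_j-2\eta l_j^{M-1}$. Hence $l_j=O(j^{-1/(M-2)})$ and $1-\bar s_{k_0}=O(\rho)$.

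Set $\gamma_k=\eta\sum_{j<k}l_j^{N+1}$ and $\gamma=\lim\gamma_k$. Since $l_j=1$ for $j<j_1$, we have $\gamma\ge\bar s_{j_1}/2>\frac14$, and so $\|B\|\le1$. The recursion also gives $\gamma-\gamma_k\le1-\bar s_k$ and $\sum_jl_j^N\le\sum_jl_j^{M-1}\le1/\eta$.

Write $Z^j=[s_j,z_j,W_j]$. We prove by induction that, for a constant $K_1\ge5$ independent of $\rho$,
\begin{equation}\label{ind}
|s_j-\bar s_j|\le K_1\rho,\qquad\|z_j\|\le3\rho,\qquad\|W_j\|\le\tfrac14\qquad(j\le k_0).
\end{equation}
Assume this for $j<k$. Comparing $Z^j$ with $[s_j,0,W_j]$ and using nonexpansiveness, we get
\begin{equation}\label{near}
\|X^j-[1-l(s_j),0,0]\|\le6\rho .
\end{equation}
Both $1-\sigma_j$ and $\ell_j:=1-\sigma_j-\langle B,X^j\rangle$ are therefore within $9\rho$ of $l(s_j)$. Consequently
\[
\Gamma_{-9\rho}(s_j)\le s_{j+1}\le\Gamma_{9\rho}(s_j).
\]
Up to the fixed index $j_1$, this gives $s_j=\bar s_j+O(\rho)$ by Lipschitz continuity, and we choose $K_1$ accordingly. For $j\ge j_1$ we have $l(\bar s_j\pm K_1\rho)=l_j\mp2K_1\rho$. As $2K_1>9$,
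\[
\Gamma_{9\rho}(\bar s_j+K_1\rho)\le\bar s_{j+1}+K_1\rho,\qquad
\Gamma_{-9\rho}(\bar s_j-K_1\rho)\ge\bar s_{j+1}-K_1\rho .
\]
This proves the first bound in \eqref{ind} at index $k$.

It also follows that $\ell_j=l_j+O(\rho)$, so $\eta\sum_{j<k}\ell_j^{N+1}=\gamma_k+O(\rho)$. Every monomial of $G$ has total degree at least $M$, and at least $M+1$ if it contains $u$. By \eqref{near}, $\nabla_uG=O(\rho^M)$ and $\nabla_VG=O(\rho^{M-1})$ at $X^j$. Summing at most $k_0$ steps gives
\[
z_k=(\gamma_k/\gamma)\bar z+O(\rho^2),\qquad W_k=(\gamma_k/\gamma)\bar W+O(\rho).
\]
This closes the induction. Taking $k=k_0$ and using \eqref{near} proves the lemma.
\end{proof}

Now let $f=\|\cdot\|^N/N$. As in the classical blow-up analysis of gradient flows (see \cite{KMP}), we measure time by $\tau=\sum\Delta$ and magnify $w$ by $\exp(\tau)$. Then \eqref{loc1}--\eqref{loc2} become a perturbed Euler scheme for the vector field
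\begin{equation}\label{field}
\cF(v,W):=\big(v-(I-\wh W)^{-1}v,\ \Phi(v/\|v\|)\big).
\end{equation}
Every polynomial differential equation embeds in a field of this form.

\begin{lemma}[Embedding]\label{embed}
Let $F$ be a polynomial vector field on $\RR^d$, and let $\xi$ solve $\dot\xi=F(\xi)$ with $\|\xi(t)\|\le\frac12$ for $t\ge0$. Let $W$ range over square matrices of order $2d+2$. There is $N$ such that, for every small $\epsilon>0$, one can find a homogeneous polynomial map $\Phi$ of degree $N-2$ with coefficients $O(\epsilon^2)$, and a solution $\zeta^\circ=(v^\circ,W^\circ)$ of $\zeta'=\cF(\zeta)$ on $[0,\infty)$, with
\[
\|v^\circ(\tau)\|=1,\qquad W^\circ(\tau)=\mathcal W\big(\xi(t(\tau))\big)=O(\epsilon),\qquad \epsilon/2\le t'(\tau)\le\epsilon .
\]
Here $\mathcal W$ is continuous, and the last $d$ diagonal entries of $\mathcal W(\xi)$ form the vector $\epsilon\xi$.
\end{lemma}
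\begin{proof}
For $\theta=(\theta_1,\theta_2,\vartheta)\in\RR\times\RR\times\RR^d$, put
\[
T(\theta)=\big(0,\,-\langle\vartheta,F(\vartheta)\rangle,\,\theta_2F(\vartheta)\big),
\]
so that $\langle T(\theta),\theta\rangle=0$. Define $t(\tau)$ by $t(0)=0$ and $t'=\epsilon(\frac34-\|\xi(t)\|^2)^{1/2}$. The curve
\[
\theta(\tau)=\big(\tfrac12,\ (\tfrac34-\|\xi\|^2)^{1/2},\ \xi\big),\qquad \xi=\xi(t(\tau)),
\]
lies on the unit sphere and solves $\theta'=\epsilon T(\theta)$. Consider the symmetric matrix
\[
S(\theta)=-\epsilon(T\theta^T+\theta T^T)-\epsilon^2\|T\|^2\theta\theta^T .
\]
On the sphere, $S(\theta)\,(\theta-\epsilon T)=-\epsilon T$. Equivalently, $\theta'=\theta-(I-S(\theta))^{-1}\theta$.

Let $\bar\theta=(\theta,0)\in\RR^{2d+2}$, and set
\[
v^\circ=(\bar\theta,\bar\theta)/\sqrt2,\qquad W^\circ=S(\theta)\oplus\epsilon\operatorname{diag}(\vartheta).
\]
Then the first component of $\zeta'=\cF(\zeta)$ holds. By the chain rule, $(W^\circ)'$ is a polynomial in $\theta$ with coefficients $O(\epsilon^2)$ and with degree bounded independently of $\epsilon$. Choose $N$ so that $N-2$ exceeds this bound. Multiply each monomial by the power of $2\theta_1$ that raises its degree to $N-2$. This changes nothing along the curve, where $2\theta_1=1$. Substituting $\theta_i=\sqrt2a_i$ for $1\le i\le d+2$ gives a homogeneous map $\Phi(a,b)$ with $\Phi(v^\circ)=(W^\circ)'$.
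\end{proof}

The curve $\zeta^\circ$ may be unstable, so it is not enough to start near it. We select $B$ by a discrete form of Wa\.zewski's retract argument \cite{Waz}. This gives the second main theorem.

\begin{theorem}\label{main2}
Let $\xi:[0,\infty)\to\RR^d$ be a bounded solution of a polynomial equation $\dot\xi=F(\xi)$, and let $\delta,\mu,L>0$. On square matrices of order $2d+3$ there is a convex polynomial $E$, with a unique minimizer $x^*$, that satisfies \eqref{growth} with $A=I$ and $q_2=2q_1$. It can be chosen so that SVT, started at $x^0=p^0=0$, has the following properties.
\begin{itemize}
\item[(i)] The iterates $x^k$ stay in a ball on which $E$ agrees with a coercive convex semialgebraic function with $L$-Lipschitz gradient. They converge to $x^*$ and have finite length.
\item[(ii)] There are $c>0$ and times $t_k$, with $t_k\asymp\log k$ and $0<t_{k+1}-t_k\to0$ for large $k$, such that the last $d$ diagonal entries of $p^k$ equal $c\,\xi(t_k)+o(1)$.
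\item[(iii)] These entries, divided by $c$, map the cluster set of $\{p^k\}$ homeomorphically onto the $\omega$-limit set of $\xi$. In particular, $\Omega_0$ is homeomorphic to that set.
\end{itemize}
\end{theorem}
\begin{proof}
\emph{Step 1: parameters.} After scaling, $\|\xi\|\le\frac12$. Take $N$, $\Phi$ and $\zeta^\circ$ from Lemma \ref{embed}, and use the norm $|(v,W)|=\|v\|+20\|W\|$. If $\Phi=0$, $W=0$ and $\|v\|=1$, the derivative of $\cF$ is $(\dot v,\dot W)\mapsto(-\wh{\dot W}v,0)$, which has norm at most $\frac1{20}$. By continuity and compactness, we can fix $\epsilon$ so small that $\cF$ is $\frac18$-Lipschitz on the balls of some fixed radius around the points $\zeta^\circ(\tau)$. We also require that $\|W^\circ\|\le\frac1{10}$ and that Lemma \ref{convex}(ii) provides a form $G$ for $\Phi$.

Next fix $\eta$ so small that Lemma \ref{steer} applies and $2\eta L_H\le\min\{\delta L,1\}$. Finally, let $\rho>0$ be small. In Steps 2 and 3, no constant depends on $\rho$. For each $\varpi$ in the ball $|\varpi|\le3$, define
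\[
(\bar v,\bar W)=\zeta^\circ(0)+\sqrt\rho\,\varpi,\qquad \bar z=\rho(I-\wh{\bar W})\bar v .
\]
Run \eqref{SVT} from zero with the corresponding matrix $B$ of Lemma \ref{steer}. Each iterate is continuous in $\varpi$, and $k_0$ does not depend on $\varpi$.

\emph{Step 2: a shrinking tube.} Index the quantities \eqref{coord} by $j=k-k_0$, and put
\[
\tau_j=\sum_{0\le i<j}\Delta_i,\qquad \nu_j=\big(\rho\exp(-\tau_j)\big)^{1/2},\qquad
\zeta_j=(w_j/\nu_j^2,\,W_j),\qquad e_j=\zeta_j-\zeta^\circ(\tau_j).
\]
By Lemma \ref{steer}, there is a constant $K\ge1$ such that
\begin{equation}\label{e0}
e_0=\nu_0\big(\varpi+O(\sqrt\rho)\big),\qquad |s_0-1|\le Kr_0 .
\end{equation}
Call $j$ \emph{good} if $|e_i|\le2\nu_i$ for all $i\le j$. In that case $r_i\asymp\nu_i^2\le\rho$ and $\|W_i\|\le\frac14$ for $i\le j$. By induction, Lemma \ref{local} applies at all these indices. Since $\nabla f(\phi)=\phi$ and $\Delta_j=O(r_j)$, it gives
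\[
\zeta_{j+1}=\zeta_j+\Delta_j\big(\cF(\zeta_j)+O(\nu_j^2)\big).
\]
By Taylor's formula, $\zeta^\circ(\tau_j)$ satisfies a recursion of the same form. Hence, for small $\rho$ and every good $j$,
\begin{equation}\label{tube}
|e_{j+1}-e_j|\le\Delta_j\big(\tfrac18|e_j|+C\nu_j^2\big)\le\tfrac13\Delta_j\nu_j\le\nu_j-\nu_{j+1}.
\end{equation}

\emph{Step 3: some orbit never leaves the tube.} Suppose that every $\varpi$ has a first index $J=J(\varpi)$ that is not good. Interpolate $e_j$ and $\nu_j$ linearly for $\iota\in[0,J]$, and set $\Theta(\iota)=|e(\iota)|-2\nu(\iota)$. By \eqref{tube}, $\Theta$ is strictly increasing on $[0,J]$, and by definition $\Theta(J)>0$. Let $\iota(\varpi)$ be the least $\iota\ge0$ with $\Theta(\iota)\ge0$.

For parameters near a given $\varpi$, all quantities up to the index $J(\varpi)$ are defined and continuous. Together with the two properties of $\Theta$, this shows that $\iota(\varpi)$ is continuous. Thus
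\[
\varpi\longmapsto e(\iota(\varpi))/\nu_0
\]
is a continuous map without zeros on the ball $|\varpi|\le3$. On the boundary, \eqref{e0} gives $\iota(\varpi)=0$, and the map equals $\varpi+O(\sqrt\rho)$. This contradicts Lemma \ref{brouwer}. We may therefore fix $\varpi$ for which every $j$ is good. Define $E$ by \eqref{loss} and \eqref{scale}.

\emph{Step 4: conclusion.} Now $\rho$ is fixed, and $\Delta_j\asymp\exp(-(N-2)\tau_j)$. The increments of $\exp((N-2)\tau_j)$ therefore lie between two positive constants. So $\tau_j=(N-2)^{-1}\log j+O(1)$, and $r_j,\nu_j,\Delta_j\to0$.

By Lemma \ref{steer} and \eqref{loc0}, $\|X^k\|\le2$ for all $k$ and $X^k\to X^*$. The properties listed after \eqref{loss}, the choice of $\eta$ and Theorem \ref{known} give (i). Moreover,
\[
p^k=2Z^k-X^k=\big[1,\,0,\,2\mathcal W(\xi(t_k))\big]+O(\nu_{k-k_0}),\qquad t_k:=t(\tau_{k-k_0}),
\]
which proves (ii). Since $t_k\to\infty$ with vanishing increments and $\dot\xi$ is bounded, the cluster set of $\{\xi(t_k)\}$ is the $\omega$-limit set of $\xi$. The cluster set of $\{p^k\}$ is its image under $\xi\mapsto[1,0,2\mathcal W(\xi)]$. This map is continuous and is inverted by reading the last $d$ diagonal entries, which proves (iii).
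\end{proof}

\section{Application to low-rank problems}\label{s5}
Theorem \ref{main2} follows a single orbit. Our first example shows that dual divergence can survive every small change of the starting point.

\subsection{A periodic example: Matrices of size $3\times2$}
Here $a\in\RR$ and $b,V\in\RR^2$. Consider the polynomial of degree eight
\begin{equation}\label{ex}
E(X)=\frac14(1-\sigma)^4+\frac18\big(\|u\|^4+\epsilon^2\|V\|^2\big)^2-\epsilon^2\|u\|^4a\,\langle\Lambda b,V\rangle,
\qquad \Lambda=\begin{pmatrix}5/2&-2\\2&5/2\end{pmatrix}.
\end{equation}

\begin{theorem}\label{main3}
For all sufficiently small $\epsilon>0$, the loss \eqref{ex} is convex and satisfies \eqref{growth} at $X^*=[1,0,0]$ with $A=I$, $q_1=4$ and $q_2=8$. Let $\delta>0$ and $\mu=1/\delta$. For a nonempty open set of initial points $y^0$, the SVT iterates satisfy $x^k\to X^*$, the cluster set of $\{p^k\}$ is a circle, and $(x^k-X^*)/\|x^k-X^*\|$ has no limit.
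\end{theorem}
\begin{proof}
Convexity and growth follow from Lemma \ref{convex}(i) in the variables $(u,\epsilon V)$. We apply Lemma \ref{local} with $H=E$, $N=8$, $\eta=\delta/2$ and $K=1$. Identify $\RR^2$ with $\mathbb C$. Then
\[
f=\tfrac18\|u\|^8+O(\epsilon^2),\qquad \Phi=\epsilon^2(2+2i)\|u\|^4ab+O(\epsilon^4),
\]
where the errors refer to coefficients. Write
\[
\phi=(\cos\varphi,\ e^{i\psi}\sin\varphi),\qquad W=\epsilon(\zeta_2+i\zeta_3)e^{i\psi},\qquad \zeta=(\varphi,\zeta_2,\zeta_3).
\]
By \eqref{loc1}, $(\phi^+-\phi)/\Delta$ equals, up to $O(r)$, the part of $-(I-\wh W)^{-1}\nabla f(\phi)$ tangent to the sphere. Up to $O(\epsilon^2)$, this is the tangential part of
\[
-\wh W\phi=-\epsilon\big(\zeta_2\sin\varphi,\ (\zeta_2+i\zeta_3)e^{i\psi}\cos\varphi\big).
\]
Together with \eqref{loc2}, this gives, for fixed $\epsilon$,
\[
\zeta^+=\zeta+\epsilon\Delta\big(\mathcal G_\epsilon(\zeta)+O(r)\big),\qquad
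\psi^+=\psi+\epsilon\Delta\big(\mathcal N_\epsilon(\zeta)+O(r)\big).
\]
The functions $\mathcal G_\epsilon$ and $\mathcal N_\epsilon$ do not depend on $\psi$, because $E$ is invariant under simultaneous rotations of $b$ and $V$. They are smooth in $(\epsilon,\zeta)$ up to $\epsilon=0$, where
\[
\mathcal G_0=\big(-\zeta_2\cos2\varphi,\ \ \sin2\varphi-\zeta_3^2\cot\varphi,\ \ \sin2\varphi+\zeta_2\zeta_3\cot\varphi\big),\qquad
\mathcal N_0=-\zeta_3\cot\varphi .
\]
At $\zeta=(\pi/4,-1,1)$ we have $\mathcal G_0=0$, $\mathcal N_0=-1$ and
\[
D\mathcal G_0=\begin{pmatrix}-2&0&0\\2&0&-2\\2&1&-1\end{pmatrix},
\]
with eigenvalues $-2$ and $(-1\pm i\sqrt7)/2$.

By the implicit function theorem, $\mathcal G_\epsilon$ has a zero $\zeta^\epsilon=(\pi/4,-1,1)+O(\epsilon)$ at which all eigenvalues have negative real part. There are thus $v_0>0$ and a positive definite quadratic form $\mathcal V$ in $\zeta-\zeta^\epsilon$ such that $\langle\nabla\mathcal V,\mathcal G_\epsilon\rangle\le-c\mathcal V$ and $\mathcal N_\epsilon\le-\frac12$ on $\{\mathcal V\le v_0\}$. On this set, for small $r$,
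\[
\mathcal V^+\le(1-c\epsilon\Delta)\mathcal V+C\Delta r,\qquad (1-2\Delta)r\le r^+\le(1-\tfrac12\Delta)r .
\]
Hence the set $\{\mathcal V\le v_0,\ 0<r\le r_1,\ |s-1|\le r\}$ is forward invariant for small $r_1$. It has nonempty interior in $\RR^{3\times2}$.

Along any orbit in this set, $r_k\asymp k^{-1/6}$ and $\Delta_k\asymp1/k$. It follows that $\mathcal V_k\to0$, and that $\psi_k\to-\infty$ with vanishing increments. By \eqref{loc0}, $x^k\to X^*$, and $p^k=[1,0,2W_k]+o(1)$ accumulates exactly on a circle of radius $2\sqrt2\,\epsilon+O(\epsilon^2)$. Also $\|x^k-X^*\|\asymp r_k$, and the $u$-block of $x^k-X^*$ is $r_k(\phi_k+o(1))$. A limiting direction would force $\phi_k$ to converge, which it does not.
\end{proof}

For small $\delta$, Theorem \ref{known} and the extension described after \eqref{loss} show that these primal spirals have finite length.

\subsection{A chaotic example: The Lorenz system}
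The Lorenz field
\[
F(\xi)=\big(10(\xi_2-\xi_1),\ 28\xi_1-\xi_2-\xi_1\xi_3,\ \xi_1\xi_2-\tfrac83\xi_3\big)
\]
has a compact strange attractor containing a dense forward orbit \cite{Tuc}. Applying Theorem \ref{main2} to such an orbit gives the following.

\begin{corollary}
For all $\delta,\mu>0$ there is a convex polynomial loss on $9\times9$ matrices for which SVT, started at zero, has a primal sequence of finite length, while $\Omega_0$ is homeomorphic to the Lorenz attractor.
\end{corollary}

\section{Concluding remarks}\label{s6}
Convexity and semialgebraicity do not force the dual sequence of LBreI to converge. The condition $q_2<2q_1$ does, for a unique minimizer and a standard regularizer, and it cannot be relaxed to $q_2\le2q_1$.

The iteration can also be read as dual space preconditioned gradient descent \cite{MPTD} on the function $\mathcal D$ of Section \ref{s4}, with preconditioner $E(x^*+\cdot)$. Our examples show that this method can have bounded nonconvergent iterates on a smooth convex semialgebraic objective with many minimizers.

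Two questions remain. Our construction uses the curvature of the rank-one manifold, and we do not know whether the dual sequence can diverge for the $\ell_1$ norm and a polynomial loss. Also, convex quadratic losses are covered by Theorem \ref{main1}(b) and degree eight fails by Theorem \ref{main3}, but convex polynomials of degrees four and six are not settled in general.

\appendix
\section{Appendix}
We use the following two classical results. The first is the \L ojasiewicz gradient inequality, made uniform by a finite covering. The second is a form of Brouwer's theorem.

\begin{lemma}[\cite{BDL}]\label{loj}
Let $\mathcal D\ge0$ be a semialgebraic $C^1$ function on a Euclidean space that vanishes on a compact set $\Omega$. There are $\kappa\in(1,2]$ and $C>0$ such that $\mathcal D\le C\|\nabla\mathcal D\|^\kappa$ near $\Omega$.
\end{lemma}

\begin{lemma}\label{brouwer}
Let $\mathcal B$ be a closed ball centered at the origin of a finite dimensional normed space, and let $\Upsilon$ be a continuous map from $\mathcal B$ into that space. If $|\Upsilon(\varpi)-\varpi|<|\varpi|$ on the boundary of $\mathcal B$, then $\Upsilon$ has a zero.
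\end{lemma}

\end{document}
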